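# Doubly-robust inference in cluster-randomized trials with incomplete data: a short proof from one mean value inequality

Claude

*Autonomous unpublished manuscript*

**Summary.** In cluster-randomized trials (CRTs), outcomes and baseline covariates are often only partly recorded. Wang, Li, and Wang (2024) gave an estimator of the average treatment effect for this setting. Their main theorem states that, after sandwich studentization, it is asymptotically standard normal when either of two working models is correct. The existing proof relies on separate general theorems for uniform convergence, consistency, asymptotic linearity, and variance estimation. We give a direct proof that needs none of them. We measure the cluster contributions in a norm that records both their sum and their root sum of squares. A single mean value inequality in this norm then expands the estimator and its standard error together.

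## 1. Introduction

A cluster-randomized trial (CRT) assigns treatment to whole groups, whose members may be dependent and whose sizes may be related to their outcomes. When some outcomes are missing, the analyst can model either the outcomes or the chance of observing them. A doubly-robust estimator combines the two models and needs only one to be right (Robins et al., 1994; Bang and Robins, 2005).

Prague et al. (2016) developed such an estimator for CRTs with non-informative cluster sizes. Wang, Li, and Wang (2024), hereafter WLW, allowed informative sizes and incomplete covariates, and justified Wald inference in their Theorem 1. Their proof identifies the limit of the estimator by conditioning and then invokes four results: a Glivenko–Cantelli theorem, a consistency theorem, and an asymptotic linearity theorem (van der Vaart, 1998, Example 19.8 and Theorems 5.9 and 5.41), and a lemma on sandwich matrices (Wang et al., 2023, Supplementary Lemma 3). The delta method finishes the argument. More elementary treatments of smooth estimating equations use contractions (Yuan and Jennrich, 1998; Jacod and Sørensen, 2018; Kuchibhotla, 2018). Their basic inequalities concern the averaged estimating function, so the sandwich estimator requires a further argument.

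To remove this second analysis, we linearize the whole array of cluster contributions. The resulting proof (i) obtains the estimator and its standard error from the same inequality, (ii) needs no uniform law of large numbers and never expands the middle matrix of the sandwich, and (iii) takes from asymptotic theory only the law of large numbers, the scalar central limit theorem, and Slutsky's lemma.

## 2. Notation and assumptions

We use the setting of WLW's Theorem 1, in which all members of a cluster are enrolled. Cluster $i=1,\dots,m$ has size $N_i\ge1$ and treatment $A_i\in\{0,1\}$. Its $j$th member has outcome $Y_{ij}$, which is observed when $R_{ij}=1$ and missing when $R_{ij}=0$. The baseline record $\mathbf B_i$ contains $N_i$, the indicators of which covariates were recorded, and the recorded values. We write $\boldsymbol Y_i,\boldsymbol R_i$ for the within-cluster vectors and $\mathbf O_i=(\boldsymbol R_i,(R_{ij}Y_{ij})_j,A_i,\mathbf B_i)$ for the observed data. The following three assumptions are those of WLW.

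**Assumption 1 (Super-population).** (1) The vectors $(\boldsymbol R_i,\boldsymbol Y_i,A_i,\mathbf B_i)$ are i.i.d. and have finite second moments. (2) Given $(A_i,N_i)$, the law of $(R_{ij},Y_{ij})$ and the baseline record of member $j$ is the same for all $j$.

**Assumption 2 (Cluster randomization).** $P(A_i=a\mid\mathbf B_i)=\pi_a$ for known constants $\pi_0,\pi_1\in(0,1)$.

**Assumption 3 (Restricted missing at random).** For every $j$, $R_{ij}$ and $\boldsymbol Y_i$ are independent given $(A_i,\mathbf B_i)$, and $P(R_{ij}=1\mid A_i,\mathbf B_i)$ exceeds a fixed positive constant.

These assumptions permit unbounded and informative cluster sizes, dependence within clusters, and covariates that are missing not at random. The estimand is

$$
\Delta=f\big(E[Y_{i1}\mid A_i=1],\,E[Y_{i1}\mid A_i=0]\big),
$$

where $f$ is a chosen contrast, such as a difference or an odds ratio. By Assumption 1(2), $Y_{i1}$ may be replaced here by the cluster mean outcome.

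## 3. Doubly-robust estimation and studentization

Let $\eta_j(a,\mathbf B_i;\theta_Y)$ be a working outcome regression and $\kappa_j(a,\mathbf B_i;\theta_R)$ a working probability of observation. Put $\beta=(\theta_Y,\theta_R)$, and let $g(\mathbf O_i;\beta)$ stack the prespecified estimating functions $\psi_Y(\mathbf O_i;\theta_Y)$ and $\psi_R(\mathbf O_i;\theta_R)$. The estimator $\widehat\beta$ solves $\sum_i g(\mathbf O_i;\widehat\beta)=0$.

For any positive weights $w_j(N_i)$, set $\omega_{ij}=w_j(N_i)/\sum_{l=1}^{N_i}w_l(N_i)$ and

$$
U_a(\mathbf O_i;\beta)=\sum_{j=1}^{N_i}\omega_{ij}\left[\frac{\mathbb I\{A_i=a\}}{\pi_a}\,\frac{R_{ij}\{Y_{ij}-\eta_j(a,\mathbf B_i;\theta_Y)\}}{\kappa_j(a,\mathbf B_i;\theta_R)}+\eta_j(a,\mathbf B_i;\theta_Y)\right].
$$

WLW's estimator is $\widehat\Delta=f(\widehat\mu_1,\widehat\mu_0)$, where $\widehat\mu_a=m^{-1}\sum_iU_a(\mathbf O_i;\widehat\beta)$. Its sandwich variance estimator $\widehat{Var}(\widehat\Delta)$ is given in Supplementary Material A.

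Supplementary Material B states the regularity conditions. They consist of the conditions that WLW list and two that their proof uses without listing; we show that neither of the latter can be omitted. It also defines the population root $\beta^*=(\theta_Y^*,\theta_R^*)$ and the i.i.d. mean-zero influence values $\xi_i$.

**Theorem 1.** *Let Assumptions 1–3 and the regularity conditions hold. Suppose that*

$$
\kappa_j(A_i,\mathbf B_i;\theta_R^*)=P(R_{ij}=1\mid A_i,\mathbf B_i)\quad\text{for all }j,
$$

*or that*

$$
\eta_j(A_i,\mathbf B_i;\theta_Y^*)=E[Y_{ij}\mid R_{ij}=1,A_i,\mathbf B_i]\quad\text{for all }j.
$$

*Then*

$$
\widehat\Delta-\Delta=\frac1m\sum_{i=1}^m\xi_i+o_p(m^{-1/2}),\qquad
\{\widehat{Var}(\widehat\Delta)\}^{1/2}=\frac1m\Big(\sum_{i=1}^m\xi_i^2\Big)^{1/2}+o_p(m^{-1/2}),\tag{1}
$$

*and $\{\widehat{Var}(\widehat\Delta)\}^{-1/2}(\widehat\Delta-\Delta)\xrightarrow{d}N(0,1)$.*

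The last assertion is WLW's Theorem 1. The two expansions in (1) suggest its proof. For i.i.d. centered variables, the sum and the root sum of squares have the same second moment, and both are bounded by the sum of absolute values. These are the only facts used in the truncation proof of the weak law of large numbers. That proof therefore controls both quantities at once, and so does a linearization based on it. Supplementary Material C.1 gives the complete argument.

## 4. Discussion

Our proof differs from that of WLW in three respects. First, inequality (4) below replaces both the asymptotic linearity theorem and the sandwich lemma. Second, we exclude distant roots directly, without establishing uniform convergence. Third, we keep $\Delta$ among the parameters throughout, so no delta-method step is needed.

A common alternative proves convergence of the middle matrix of the sandwich by a further uniform law. This calls for a square-integrable local envelope of the estimating function (Newey and McFadden, 1994, Theorem 4.5), which is not among WLW's conditions. Our argument uses a second moment only at the population root, and only first moments of derivatives.

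Several ingredients are borrowed. The double-robustness calculation is the standard one, in the clustered form given by WLW. The covering argument follows Wald (1949) and Huber (1967), and linearizing an estimating equation goes back to Cramér (1946). The deterministic inequalities of Kuchibhotla (2018) are the closest predecessors of (4) that we know. The root-sum-of-squares part of Lemma 1 is a weak form of a law of Marcinkiewicz and Zygmund (1937). Our contribution is to carry out the linearization in the norm (3), so that variance estimation needs no separate limit theorem. We do not treat WLW's further results on cross-fitting and within-cluster sampling.

# Supplementary Material

Section A defines the variance estimator, Section B states the regularity conditions, and Section C gives the proofs.

## A. Variance estimator

Let $\theta=(\delta,\mu_1,\mu_0,\beta)$ and

$$
\psi(\mathbf O_i;\theta)=\begin{pmatrix}\delta-f(\mu_1,\mu_0)\\ U_1(\mathbf O_i;\beta)-\mu_1\\ U_0(\mathbf O_i;\beta)-\mu_0\\ g(\mathbf O_i;\beta)\end{pmatrix}.
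$$

Then $\widehat\theta=(\widehat\Delta,\widehat\mu_1,\widehat\mu_0,\widehat\beta)$ solves $\sum_i\psi(\mathbf O_i;\widehat\theta)=0$. Write $\dot\psi$ for the Jacobian in $\theta$, put $\widehat J=m^{-1}\sum_i\dot\psi(\mathbf O_i;\widehat\theta)$, and let $e$ be the first coordinate vector. The variance estimator is the $(1,1)$ entry of the sandwich matrix, namely

$$
\widehat{Var}(\widehat\Delta)=\frac1{m^2}\sum_{i=1}^m\big\{e^\top\widehat J^{-1}\psi(\mathbf O_i;\widehat\theta)\big\}^2.\tag{2}
$$

## B. Regularity conditions

**Assumption 4 (Conditions stated by WLW).**

1. The parameter set $\Theta$ is compact. We write $\Theta_\beta$ for its projection on the $\beta$ coordinates.
2. The function $E[\psi(\mathbf O_i;\theta)]$ has a unique zero $\theta^*=(\Delta^*,\mu_1^*,\mu_0^*,\beta^*)$, which is interior to $\Theta$. As in WLW's Section 3, $\beta^*$ is the unique zero of $E[g(\mathbf O_i;\beta)]$ in $\Theta_\beta$.
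3. The vector $\psi(\mathbf O_i;\theta^*)$ has a finite second moment. Near $\theta^*$, the second derivatives of $\psi(\mathbf O_i;\cdot)$ exist and are bounded by an integrable $h(\mathbf O_i)$.
4. The matrix $J=E[\dot\psi(\mathbf O_i;\theta^*)]$ exists and is invertible.

We take $\widehat\beta\in\Theta_\beta$ to be measurable and to solve its equation with probability tending to one. Define $\xi_i=-e^\top J^{-1}\psi(\mathbf O_i;\theta^*)$.

**Assumption 5 (Conditions implicit in WLW).**

1. The limiting variance $\sigma^2=E[\xi_i^2]$ is positive.
2. Either (a) $g(\mathbf O_i;\cdot)$ is continuous on $\Theta_\beta$ and has an integrable envelope, or (b) $\widehat\beta\xrightarrow{P}\beta^*$.

Assumption 5 asks no more than WLW use. Their final application of Slutsky's lemma needs part 1. Without it the statistic can be $0/0$, as when $Y_{ij}\equiv0$ and $\eta_j\equiv0$. The conditions in 2(a) are the hypotheses of van der Vaart's Example 19.8, which WLW apply to both $g$ and $U_a$. Alternative 2(b) covers their description of $\beta^*$ as the probability limit of $\widehat\beta$.

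The next result shows that part 2 only governs the choice among multiple roots, and that some such condition is necessary. It is not used in the proof of Theorem 1.

**Proposition A.** *(i) Under Assumptions 1 and 4, there is a sequence of roots satisfying Assumption 5(2b). Hence Assumption 5(2) is automatic if the nuisance equations have at most one solution. (ii) With Assumption 5(2) deleted, the conclusion of Theorem 1 can fail for some sequence of roots, even if $\psi$ is twice continuously differentiable and square-integrable at every $\theta$.*

## C. Proofs

We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix. For an array $x=(x_1,\dots,x_m)$ of scalars, vectors, or matrices, define

$$
\bar x=\frac1m\sum_ix_i,\qquad s(x)=\frac1m\Big(\sum_i|x_i|^2\Big)^{1/2},\qquad \|x\|=\max\{|\bar x|,s(x)\}.\tag{3}
$$

Both $s$ and $\|\cdot\|$ are norms, and both are at most $m^{-1}\sum_i|x_i|$. Operations on arrays are entrywise. For a common vector $v$ we have $\|xv\|\le\|x\|\,|v|$ and $s(v^\top x)\le|v|\,s(x)$. We discard events of probability tending to zero without comment.

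### C.1 Proof of Theorem 1

**Lemma 1.** *If the $x_i$ are i.i.d. and integrable with mean zero, then $\|x\|=o_p(1)$. If also $E|x_1|^2<\infty$, then $\|x\|=O_p(m^{-1/2})$.*

*Proof.* In the square-integrable case, $E|\bar x|^2=E[s(x)^2]=E|x_1|^2/m$. In general, let $y_i$ be $x_i\mathbb I\{|x_i|\le c\}$ minus its mean. Then $E\|x\|\le E\|y\|+E|x_1-y_1|$. Let $m\to\infty$ and then $c\to\infty$. ∎

*Proof of Theorem 1.* **Double robustness.** Fix $a$, drop the index $i$, and evaluate $U_a,\eta_j,\kappa_j$ at $\beta^*$. Put $p_j=P(R_j=1\mid A=a,\mathbf B)$ and $y_j=E[Y_j\mid A=a,\mathbf B]$. By Assumption 3, the hypothesis of the theorem says that $\kappa_j=p_j$ or $\eta_j=y_j$. Assumptions 2 and 3 therefore give

$$
E[U_a\mid\mathbf B]=\sum_j\omega_j\Big\{\frac{p_j}{\kappa_j}(y_j-\eta_j)+\eta_j\Big\}=\sum_j\omega_jy_j .
$$

Since $A$ and $\mathbf B$ are independent,

$$
\mu_a^*=E[U_a]=E\Big[\sum_j\omega_jY_j\,\Big|\,A=a\Big]=E[Y_1\mid A=a].
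$$

The last equality holds because, given $(A,N)$, the $Y_j$ share one law and the $\omega_j$ are constants summing to one. The same identity for $|Y_j|$ gives integrability. Thus $\Delta^*=f(\mu_1^*,\mu_0^*)=\Delta$.

**The mean value inequality.** Put $Z_i(\theta)=-J^{-1}\psi(\mathbf O_i;\theta)$. The derivative of $Z_i(\theta)+\theta$ is $G_i(\theta)=I-J^{-1}\dot\psi(\mathbf O_i;\theta)$, which has mean zero at $\theta^*$. By Assumption 4(3), $G_i$ is $h_i$-Lipschitz on a fixed ball about $\theta^*$, where $h_i$ is a constant multiple of $h(\mathbf O_i)$. On that ball,

$$
\|G(\theta)\|\le\varepsilon(\theta):=\|G(\theta^*)\|+\bar h\,|\theta-\theta^*|.
$$

Integrating along the segment from $\theta^*$ to $\theta$, on which $\varepsilon$ is at most $\varepsilon(\theta)$, gives

$$
\big\|Z(\theta)-Z(\theta^*)+(\theta-\theta^*)\big\|\le\varepsilon(\theta)\,|\theta-\theta^*|.\tag{4}
$$

Lemma 1 gives $\|Z(\theta^*)\|=O_p(m^{-1/2})$ and $\|G(\theta^*)\|=o_p(1)$. As $\bar h=O_p(1)$, we have $\varepsilon(\theta_m)=o_p(1)$ whenever $\theta_m\xrightarrow{P}\theta^*$.

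**Consistency.** Suppose that Assumption 5(2a) holds. For $\beta_0\ne\beta^*$ in $\Theta_\beta$, let $v=E[g(\mathbf O_i;\beta_0)]\neq0$. By dominated convergence, the infimum of $v^\top g(\mathbf O_i;\beta)$ over a small enough open neighborhood of $\beta_0$ in $\Theta_\beta$ has positive mean. Its sample mean is then positive with probability tending to one, and in that event the neighborhood contains no root. For each $r>0$, finitely many such neighborhoods cover $\{\beta\in\Theta_\beta:|\beta-\beta^*|\ge r\}$. So $\widehat\beta\xrightarrow{P}\beta^*$ under either alternative of Assumption 5(2).

Now (4) at $\widetilde\theta=(\Delta^*,\mu_1^*,\mu_0^*,\widehat\beta)$ gives $\bar Z(\widetilde\theta)=o_p(1)$. Each $\widehat\mu_a-\mu_a^*$ is a coordinate of $-J\bar Z(\widetilde\theta)$, and $f$ is continuous at $(\mu_1^*,\mu_0^*)$ by Assumption 4(3). Hence $\widehat\theta\xrightarrow{P}\theta^*$.

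**The estimator and its standard error.** Write $d=\widehat\theta-\theta^*$, $Z=Z(\theta^*)$, $\widehat Z=Z(\widehat\theta)$, and $\widehat\varepsilon=\varepsilon(\widehat\theta)=o_p(1)$. The array $\widehat Z$ has average zero, and the constant array $d$ has $s(d)=m^{-1/2}|d|$. The two parts of the norm in (4) therefore give

$$
|d-\bar Z|\le\widehat\varepsilon\,|d|,\qquad s(\widehat Z-Z)\le(\widehat\varepsilon+m^{-1/2})\,|d|.\tag{5}
$$

When $\widehat\varepsilon\le1/2$, the first bound implies $|d|\le2|\bar Z|=O_p(m^{-1/2})$. Both right sides in (5) are thus $o_p(m^{-1/2})$. Since $e^\top d=\widehat\Delta-\Delta$ and $e^\top Z=\xi$, the first expansion in (1) follows.

Next, $|I-J^{-1}\widehat J|=|\bar G(\widehat\theta)|\le\widehat\varepsilon$. So $\widehat J$ is invertible with probability tending to one, and $u^\top:=e^\top\widehat J^{-1}J\xrightarrow{P}e^\top$. By (2), the standard error is exactly $s(u^\top\widehat Z)$, and

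$$
|s(u^\top\widehat Z)-s(\xi)|\le|u|\,s(\widehat Z-Z)+|u-e|\,s(Z)=o_p(m^{-1/2}).
$$

This is the second expansion in (1). Finally, $m^{1/2}\bar\xi\xrightarrow{d}N(0,\sigma^2)$ by the central limit theorem, and $m^{1/2}s(\xi)\xrightarrow{P}\sigma>0$ by the law of large numbers. Slutsky's lemma gives the stated limit. ∎

### C.2 Proof of Proposition A

(i) We use the contraction argument of Yuan and Jennrich (1998) and Jacod and Sørensen (2018). The derivation of (4) used only Assumptions 1 and 4. Take a closed ball about $\theta^*$ on which it applies, with radius $r$ satisfying $rE[h_1]<1/4$. With probability tending to one, $\varepsilon\le1/2$ on the ball and $|\bar Z(\theta^*)|\le r/2$. The map $\theta\mapsto\theta+\bar Z(\theta)$ has derivative $\bar G(\theta)$, so it is then a $1/2$-contraction of the ball into itself. Its fixed point is a root within $2|\bar Z(\theta^*)|=o_p(1)$ of $\theta^*$.

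(ii) Take $N=1$ and independent $A,R,X,Y$, where $A$ and $R$ are Bernoulli$(1/2)$, the covariate $X$ is uniform on $(0,1)$, and $Y$ is standard normal. Let $f$ be the difference, so $\Delta=0$. Let $\varphi_1,\varphi_2,\dots$ be translated and narrowed copies of $z\mapsto(1-z^2)_+^3$ with disjoint supports in $(1/2,1)$. With $K=\lfloor1/X\rfloor$ and $\Theta=[-1,1]^5$, set

$$
\eta=a\theta_Y,\qquad\kappa\equiv1,\qquad\psi_R=\theta_R,\qquad\psi_Y=\theta_Y-K^2\varphi_K(\theta_Y)/4 .
$$

Since $k^2P(K=k)\le1$, the only population root is $\theta^*=0$, where the outcome model is correct. The function $\psi$ is twice continuously differentiable and square-integrable at every $\theta$. It is affine near $0$, with an invertible triangular Jacobian. Thus Assumptions 1–4 hold. Also $\xi=2(2A-1)RY$, so $\sigma^2=2$.

Let $k=\max_iK_i$. On the support of $\varphi_k$, the sample equation for $\theta_Y$ reads $t=c\varphi_k(t)$ with $c\ge k^2/(4m)$. Here $c\xrightarrow{P}\infty$, because $\min_iX_i=O_p(1/m)$. When $c>1$, the intermediate value theorem gives a root $t\in(1/2,1)$ in that support. Choosing $\widehat\theta_Y=t$ gives $\widehat\Delta=t/2+o_p(1)\ge1/4+o_p(1)$.

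At this root $\varphi_k(t)\le1/c\xrightarrow{P}0$, which forces $|\varphi_k'(t)/\varphi_k(t)|\xrightarrow{P}\infty$. The sample slope $\lambda=1-t\varphi_k'(t)/\varphi_k(t)$ of $\psi_Y$ therefore diverges in absolute value. Solving the triangular system in (2) shows that the standard error is

$$
s\big(U_1-U_0-\widehat\Delta-q\psi_Y/\lambda\big),\qquad q=m^{-1}\sum_i(1-2A_iR_i),
$$

with all terms evaluated at $\widehat\beta$. Since $|q|\le1$ and $s(\psi_Y)\le t+c\varphi_k(t)\le2$, this is at most $O_p(m^{-1/2})+2/|\lambda|=o_p(1)$. The studentized statistic diverges. ∎

## References

Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. *Biometrics* **61**, 962–973.

Cramér, H. (1946). *Mathematical Methods of Statistics*. Princeton University Press.

Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability* **1**, 221–233.

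Jacod, J. and Sørensen, M. (2018). A review of asymptotic theory of estimating functions. *Statistical Inference for Stochastic Processes* **21**, 415–434.

Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

Marcinkiewicz, J. and Zygmund, A. (1937). Sur les fonctions indépendantes. *Fundamenta Mathematicae* **29**, 60–90.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. *Handbook of Econometrics* **4**, 2111–2245.

Prague, M., Wang, R., Stephens, A., Tchetgen Tchetgen, E., and DeGruttola, V. (2016). Accounting for interactions and complex inter-subject dependency in estimating treatment effect in cluster-randomized trials with missing outcomes. *Biometrics* **72**, 1066–1077.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* **89**, 846–866.

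van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics* **20**, 595–601.

Wang, B., Li, F., and Wang, R. (2024). Handling incomplete outcomes and covariates in cluster-randomized trials: doubly-robust estimation, efficiency considerations, and sensitivity analysis. arXiv:2401.11278.

Wang, B., Susukida, R., Mojtabai, R., Amin-Esmaeili, M., and Rosenblum, M. (2023). Model-robust inference for clinical trials that improve precision by stratified randomization and covariate adjustment. *Journal of the American Statistical Association* **118**, 1152–1163.

Yuan, K.-H. and Jennrich, R. I. (1998). Asymptotics of estimating equations under natural conditions. *Journal of Multivariate Analysis* **65**, 245–260.
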